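# Smooth but Nowhere Analytic Limiting Log-Likelihoods in Misspecified Gaussian Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limiting log-likelihood of a misspecified finite-state hidden Markov model with Gaussian observations of identity covariance, when the assumed means depend analytically on a real parameter. If the assumed transition matrix is positive, this function is analytic outside a discrete set. If the matrix is only primitive, as in the work of Le Gland and Mevel, the function is still infinitely differentiable, but we show that it can be analytic at no point of an interval. We give an explicit assumed model with five states and two-dimensional observations, whose parameter is one coordinate of one mean. For Lebesgue-almost every five-state Gaussian true model, every subinterval of $(-2,2)$ and every $s<3/2$, the supremum of the $k$th derivative in absolute value exceeds $(k!)^s$ for all large $k$.

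**Key words.** HMM, Misspecified model, Primitive matrix, Kullback–Leibler information, Nowhere analytic function, Product of random matrices.

## 1. Introduction

Exponential forgetting of the prediction filter is the usual route to regularity of the likelihood in a hidden Markov model (HMM). This paper shows where that route ends when some transitions are forbidden.

Let $S=\{0,\dots,N-1\}$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Two models are involved.

- In the *true* model, $\{X_n,n\in\mathbb Z\}$ is a stationary Markov chain on $S$ with transition matrix $Q_\bullet$, and $Y_n=h_\bullet^{X_n}+V_n$. The $V_n$ are independent with density $\varphi$, and independent of the chain.
- The *assumed* model has transition matrix $Q=(q^{i,j})$ and observation densities $b^i_\theta(y)=\varphi(y-h^i_\theta)$, where $\theta$ ranges over an open interval $\Theta$.

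**Assumption A.** The matrices $Q_\bullet$ and $Q$ are primitive, and the means $h^i_\theta\in\mathbb R^d$ are real analytic in $\theta$.

Write $b_\theta=(b^i_\theta)$ and $B_\theta=\operatorname{diag}(b_\theta^i)$, and let $*$ denote transposition. The prediction filter of the assumed model obeys

$$p_{n+1}=\frac{Q^*B_\theta(Y_n)p_n}{b_\theta^*(Y_n)p_n}=f_\theta[Y_n,p_n]=f_\theta[Y_n,\dots,Y_m,p_m].$$

Our subject is the limiting log-likelihood

$$\ell(\theta)=\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\mathbf E\log[b_\theta^*(Y_k)p_k].$$

Up to its sign and an additive constant, it is the Kullback–Leibler information between the two models. It is also the top Lyapunov exponent of the matrices $Q^*B_\theta(Y_n)$.

Le Gland and Mevel [LM] proved that the filter and its gradient forget their initial condition, and that they form a geometrically ergodic chain together with $(X_n,Y_n)$. They allow misspecification, zero entries in $Q$ and unbounded likelihood ratios at the same time, and Gaussian observations are their running example. For positive $Q$, later work went from differentiability to analyticity. The following example shows that this improvement is impossible in the generality of [LM].

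**Example 1.1.** Let $N=5$, $d=2$, $\Theta=(-2,2)$, and

$$Q=\begin{pmatrix}1/3&1/3&0&0&1/3\\0&0&1&0&0\\0&0&0&1/2&1/2\\1/3&1/3&0&0&1/3\\1/3&1/3&1/3&0&0\end{pmatrix},\qquad \begin{aligned}&h_\theta^0=(0,0),\\&h_\theta^1=h_\theta^3=(1,0),\\&h_\theta^2=(\theta,0),\\&h_\theta^4=(0,1).\end{aligned}$$

The matrix is irreducible and $q^{0,0}>0$, so it is primitive.

The results are as follows. The third is the main one, and the first two place it in context.

*Smoothness.* Under Assumption A, the derivatives of the filter of all orders forget their initial condition at a common exponential rate, and locally $|\ell^{(k)}|\le C^{k+1}(k!)^2$ (Theorem 2.2).

*Analyticity.* If in addition $Q$ is positive, then $\ell$ is analytic outside an explicit discrete set (Theorem 3.1).

*Nowhere analyticity.* In Example 1.1, for almost every true model, the derivatives of $\ell$ grow at least like $(k!)^{3/2-o(1)}$ on every subinterval of $\Theta$ (Theorem 4.1). Hence $\ell$ is nowhere analytic on $\Theta$, and on no subinterval does it belong to a quasi-analytic Denjoy–Carleman class.

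The singularities arise as follows. Suppose that the assumed chain makes two consecutive visits to state 4, with $n$ sites between them. The path in between is an arrangement of copies of the word 123, possibly cut at the ends. The log-weights of these copies form a Gaussian vector, whose covariance degenerates at the points $\theta=-2\cos(\pi j/(n+1))$. For a dense family of such points, we show that the degeneracy makes the Taylor series of the expected log-likelihood of the window diverge. We then rule out cancellation between windows by varying the true model.

Analyticity of Lyapunov exponents was proved by Ruelle [R] with respect to the entries of cone-contracting matrices, and by Peres [P] with respect to their probabilities. Han and Marcus obtained analyticity of the entropy rate under positivity assumptions, for finite alphabets [HM1] and for continuous ones [HM3]. The first of these papers also gives finite-alphabet examples where analyticity fails. For a Gaussian channel whose input has forbidden transitions, they proved smoothness in the transition probabilities [HM2].

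The closest work on $\ell$ is that of Tadić [T]. He proved analyticity under a strong mixing condition and a uniform continuation condition, and combined it with the Łojasiewicz inequality to prove that the recursive maximum likelihood estimator converges to a single point. His Gaussian case requires a positive matrix, scalar observations and distinct variances. Tadić and Doucet [TD] extended analyticity to continuous state spaces, again under strong mixing. We know of no earlier Gaussian HMM whose limiting log-likelihood is nowhere analytic on an interval.

Smooth nonanalytic free energies are familiar in disordered systems, see Griffiths [G] and Comets, Giacomin and Greenblatt [CGG]. In the mechanism of Griffiths, each finite cluster contributes an analytic function, and the singularity comes from clusters of unbounded size. Here each singularity that we detect comes from a window of fixed length.

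Our main theorem has two limitations. It does not identify the exceptional null set of true models, so it says nothing about the correctly specified case. It also leaves the exact growth exponent of the derivatives undetermined between $3/2$ and $2$.

Throughout, $C$, $c>0$ and $\rho<1$ are constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_1$-norm of a vector, and $\|\cdot\|_I$ for the norm of the space $C(I)$ of continuous complex functions on $I$. The product $u\cdot v$ is bilinear, also for complex vectors.

## 2. Exponential Forgetting for the Derivatives of the Prediction Filter

Let $r$ be the index of primitivity of $Q$, and let $\varepsilon$ be its smallest positive entry. For a compact interval $I\subset\Theta$, put

$$\delta(y)=\sup_{\theta\in I}\max_{i,j}\frac{b^i_\theta(y)}{b^j_\theta(y)}\le e^{C(1+|y|)}.$$

Theorem 2.1 of [LM] gives, for any $\theta\in I$ and any probability vectors $p,p'$,

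$$\|f_\theta[Y_{-1},\dots,Y_{-n},p]-f_\theta[Y_{-1},\dots,Y_{-n},p']\|\le2\Lambda_n, \tag{1}$$

where

$$\Lambda_n=\prod_{i=0}^{\lfloor n/r\rfloor-1}\Big(1-\varepsilon^r\prod_{j=1}^{r-1}\delta(Y_{-n+ir+j})^{-1}\Big).$$

Let $\bar p$ be the uniform distribution on $S$, and define

$$g_n(\theta)=\log\big(b_\theta^*(Y_0)f_\theta[Y_{-1},\dots,Y_{-n},\bar p]\big),\qquad d_0=g_0,\qquad d_n=g_n-g_{n-1}.$$

It follows from (1) that

$$\|d_{n+1}\|_I\le2\delta(Y_0)\Lambda_n. \tag{2}$$

**Lemma 2.1.** *Let $Y_k=m_k+V_k$, with deterministic means satisfying $|m_k|\le M$. Then $\mathbf E\Lambda_n+\mathbf E\|d_n\|_I\le C\rho^n$, where the constants depend on the means only through $M$.*

**Proof.** The factors of $\Lambda_n$ are independent of each other and of $Y_0$. Each has expectation at most $1-c$, and $\mathbf E\delta(Y_0)\le C$. Use (2), and the bound $\|d_0\|_I\le C(1+|Y_0|^2)$. ∎

The lemma applies conditionally on the true chain. By stationarity,

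$$\ell=\sum_{n\ge0}\mathbf E\,d_n\quad\text{in }C(I). \tag{3}$$

**Theorem 2.2.** *Under Assumption A, for any compact interval $I\subset\Theta$ there are $C$ and $\rho<1$ such that*

$$\mathbf E\big\|\partial_\theta^kf_\theta[Y_{-1},\dots,Y_{-n},p]-\partial_\theta^kf_\theta[Y_{-1},\dots,Y_{-n},p']\big\|\le C^{k+1}(k!)^2\rho^n$$

*for all $k,n\ge0$, $\theta\in I$ and probability vectors $p,p'$. Moreover $\ell$ is infinitely differentiable, and $\|\ell^{(k)}\|_I\le C^{k+1}(k!)^2$.*

**Proof.** Define $\delta$ and $\Lambda_n$ using a slightly larger interval, and let $R=\sum_{j=0}^n(1+|Y_{-j}|)$. Both the filter and $e^{g_n}$ are ratios of sums of nonnegative path weights. Replace $\theta\in I$ by a complex $z$ with $|z-\theta|\le c/R$. Each weight, and hence each sum, is then multiplied by a number within $1/4$ of 1.

On this disc the filter is therefore holomorphic with norm at most 2. For $n\ge1$, the function $d_n$ is holomorphic there, with $|d_n|\le2+\log\delta(Y_0)\le2\delta(Y_0)$.

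On the real diameter we have the better bound (2). The two-constants theorem, applied to each half-disc, gives $|d_n|\le2\delta(Y_0)\Lambda_{n-1}^\omega$ on the disc of half the radius, for an absolute constant $\omega>0$. By Cauchy's estimate, for any $\eta>0$,

$$\|d_n^{(k)}\|_I\le 2\,k!\,(CR)^k\delta(Y_0)\Lambda_{n-1}^\omega\le2(C/\eta)^k(k!)^2e^{\eta R}\delta(Y_0)\Lambda^\omega_{n-1}.$$

For $\eta\le1/3$ we have $\mathbf Ee^{3\eta R}\le e^{C\eta(n+1)}$. With $\eta$ small, Hölder's inequality and Lemma 2.1 yield

$$\mathbf E\|d_n^{(k)}\|_I\le C^{k+1}(k!)^2\rho^n.$$

For $n=0$, Cauchy's estimate alone gives this bound. We may thus differentiate (3) term by term. The same argument, with (1) in place of (2), proves the assertion about the filters. ∎

## 3. Analyticity for a Positive Transition Matrix

Let $\mathscr A$ be the family of vector functions of $\theta$ formed by the differences $h_\theta^i-h_\theta^j$ and the $d$ coordinate vectors. Consider the minors, of all sizes, of the matrix with these columns. Let $\Theta_0$ be the set of zeros of those minors that do not vanish identically. It is a discrete subset of $\Theta$.

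**Theorem 3.1.** *If Assumption A holds and $Q$ is positive, then $\ell$ is analytic on $\Theta\setminus\Theta_0$.*

**Proof.** We make a change of variables in the observations, after which the complex contraction argument of [HM1] and [T] applies.

Fix $\theta_0\notin\Theta_0$. Every subfamily of $\mathscr A$ has constant rank near $\theta_0$. The hyperplanes orthogonal to the nonzero vectors $a(\theta_0)$, $a\in\mathscr A$, cut $\mathbb R^d$ into pointed cones. Subdivide these into a simplicial fan, and choose a generator $v$ of each ray. By constancy of rank, there is an analytic $v(\theta)$ with $v(\theta_0)=v$ such that $a(\theta)\cdot v(\theta)\equiv0$ whenever $a(\theta_0)\cdot v=0$.

Let $\Phi_\theta$ be linear on each simplicial cone and send each $v$ to $v(\theta)$. The map $\Phi_\theta-\mathrm{id}$ has Lipschitz constant $O(|\theta-\theta_0|)$, so $\Phi_\theta$ is a homeomorphism of $\mathbb R^d$ for real $\theta$ near $\theta_0$. For the generators of one cone, the nonzero numbers $a(\theta_0)\cdot v$ have a common sign. Hence

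$$a(\theta)\cdot\Phi_\theta(y)=\big(1+O(|\theta-\theta_0|)\big)\,a(\theta_0)\cdot y \tag{4}$$

for all $a\in\mathscr A$, uniformly in $y$, and also for complex $\theta$.

Let $i(y)$ be the first index maximizing $h^i_{\theta_0}\cdot y$, and set

$$\hat b^j_\theta(y)=b_\theta^j(\Phi_\theta y)\big/b_\theta^{i(y)}(\Phi_\theta y).$$

By (4), this is holomorphic and bounded on a fixed disc around $\theta_0$, uniformly in $y$. One of its components equals 1.

Consider the maps

$$p\mapsto f_\theta[\Phi_\theta y,p]=\frac{Q^*\operatorname{diag}(\hat b_\theta(y))\,p}{\hat b^*_\theta(y)p}.$$

At $\theta_0$ they preserve the set $\mathscr P_\varepsilon$ of probability vectors with all entries at least $\varepsilon$, and their denominators are at least $\varepsilon$ on this set. By Birkhoff's theorem they contract the Hilbert metric uniformly. So for some $m$, every $m$-fold composition has derivative of norm at most $1/4$ on $\mathscr P_\varepsilon$, in the directions tangent to the simplex.

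These compositions are holomorphic and uniformly bounded near $\{\theta_0\}\times\mathscr P_\varepsilon$. By Cauchy's estimates, for complex $\theta$ close to $\theta_0$ they are $1/2$-contractions of a small convex neighborhood of $\mathscr P_\varepsilon$ in the complex hyperplane $\sum_i p^i=1$ into itself. Thus, for $n\ge1$, the function $d_n(\theta)$ evaluated at the observations $\Phi_\theta y_{-n},\dots,\Phi_\theta y_0$ is holomorphic on a fixed disc and bounded by $C2^{-n/m}$. For $n=0$ the bound is $C(1+|y_0|^2)$.

Now substitute $Y_j=\Phi_\theta y_j$ in each integral of (3). The true observation densities become $\varphi(\Phi_\theta y-h^i_\bullet)\det\Phi_\theta'(y)$. They are holomorphic in $\theta$ and bounded by $Ce^{-c|y|^2}$, and their $L_1$-norms tend to 1 as $\theta\to\theta_0$. The series therefore converges uniformly on a complex disc. ∎

**Remark 3.2.** For the means of Example 1.1, $\Theta_0=\{0,1\}$. Replacing $Q$ by any positive stochastic matrix, however close, makes $\ell$ analytic away from these two points.

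## 4. Nowhere Analyticity for a Primitive Transition Matrix

From now on the assumed model is that of Example 1.1. Its means are defined for all real $\theta$, so Section 2 applies on $[-2,2]$. The true coefficients $z=(Q_\bullet,h_\bullet)$ lie in an affine space of dimension $20+10$, which we identify with $\mathbb R^{30}$. We write $\ell_z$ when the true model varies.

**Theorem 4.1.** *For Lebesgue-almost every five-state true model, the following holds. For any nondegenerate compact interval $I\subset(-2,2)$ and any $s<3/2$,*

$$\|\ell^{(k)}\|_I\ge(k!)^s\qquad\text{for all sufficiently large }k.$$

**Corollary 4.2.** *For almost every five-state true model, $\ell$ is infinitely differentiable and nowhere analytic on $(-2,2)$. On no subinterval does it belong to a quasi-analytic Denjoy–Carleman class.*

**Proof.** Smoothness follows from Theorem 2.2. Suppose that $\|\ell^{(k)}\|_I\le C^{k+1}M_k$ for all $k$. Then $M_k\ge c^k(k!)^{5/4}$ for large $k$. The class defined by $(M_k)$ thus contains the Gevrey class of order $5/4$, which has nonzero functions of compact support. The analytic class is the case $M_k=k!$. ∎

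Theorem 4.1 is proved in Appendix A from the three propositions below. The first concerns a single window.

For $n\ge3$ and $u\in\mathbb R^n$, let

$$Z_n(u)=\sum_{\mathcal J}\exp\Big(\sum_{k\in\mathcal J}u_k\Big),$$

where $\mathcal J$ ranges over the subsets of $\{1,\dots,n\}$ whose elements are at mutual distance at least 3. Let $A_n(\theta)$ be the $n\times n$ tridiagonal matrix with $\theta$ on the diagonal and 1 next to it, and let $\mathbf 1=(1,\dots,1)^*$.

Consider the paths $x_0,\dots,x_{n+1}$ allowed by $Q$ that visit state 4 at times $0$ and $n+1$ only. They correspond bijectively to the sets $\mathcal J$, through $\mathcal J=\{k:x_k=2\}$. Let $y\in\mathbb R^n$ collect the first coordinates of the observations at times $1,\dots,n$. The total weight of these paths, divided by the weight of the path $4,0,\dots,0,4$, equals $Z_n(u)$ with

$$u=u^\circ-\tfrac12\theta^2\mathbf 1+A_n(\theta)y. \tag{5}$$

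Here $u^\circ_1=\log\frac32-\frac12$, $u^\circ_n=\log\frac92-\frac12$, and $u^\circ_k=\log\frac92-1$ otherwise.

Take $y=\nu\mathbf 1+W$, with $W$ standard Gaussian in $\mathbb R^n$, and define

$$F_n(\theta,\nu)=\mathbf E\log Z_n(u),\qquad H_n=F_{n+1}-2F_n+F_{n-1}\quad(n\ge4).$$

Being Gaussian convolutions, these functions are entire in $\nu$.

**Proposition 4.3.** *Let $n+1\ge5$ be prime, let $j\in\{1,\dots,n\}$ be odd, and put $\theta_0=-2\cos(\pi j/(n+1))$. There is $\nu_0\in\mathbb R$ such that the function*

$$\psi(\theta)=H_n\big(\theta,\nu_0+\tfrac12(\theta-\theta_0)\big)$$

*satisfies $\|\psi^{(k)}\|_{[-2,2]}\le C^{k+1}(k!)^{3/2}$ for all $k$. Moreover*

$$|\psi^{(k)}(\theta_0)|\ge c^k(k!)^{3/2}$$

*for at least one of any two consecutive large integers $k$.*

The proof is given in Appendix B.

Let $\mathscr T$ be the set of pairs $(Q_\bullet,h_\bullet)$ for which $Q_\bullet$ is stochastic and has 1 as a simple eigenvalue. It is connected, and (3) defines $\ell_z$ for every $z\in\mathscr T$. The next result is in the spirit of [P].

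**Proposition 4.4.** *The map $z\mapsto\ell_z$ extends holomorphically, with values in $C([-2,2])$, to a connected open set $\Omega\subset\mathbb C^{30}$ containing $\mathscr T$.*

**Proof.** Write $\mathbf E d_n$ as a sum over the true paths on $\{-n,\dots,0\}$. Near a point of $\mathscr T$, the invariant vector of $Q_\bullet$ is a rational function without poles, so this expression is holomorphic in $z$.

Given $\eta>0$, on a small enough complex ball the moduli of the path probabilities add up to at most $C(1+\eta)^n$. Also

$$|\varphi(y-h)|=\varphi(y-\operatorname{Re}h)\exp(\tfrac12|\operatorname{Im}h|^2).$$

By Lemma 2.1, the series (3) converges uniformly on a sufficiently small ball around each point of $\mathscr T$. Let $\Omega$ be the union of these balls. ∎

For a compact interval $I\subset[-2,2]$, let $\operatorname{dist}_k(g)$ be the distance in $C(I)$ from $g$ to the polynomials of degree at most $k$. This is a seminorm bounded by $\|g\|_I$. Consequently $\log\operatorname{dist}_k(g_z)$ is plurisubharmonic whenever $z\mapsto g_z$ is holomorphic.

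**Proposition 4.5.** *Let $n\ge4$ and $\nu_0\in\mathbb R$. There are a compact set $K\subset\Omega$ and $r_0>0$ with the following property. For any compact interval $I\subset[-2,2]$, any $0<a'<a<1$, and all sufficiently large $k$,*

$$\sup_{z\in K}\operatorname{dist}_k(\ell_z)\le e^{-k^a}\quad\Longrightarrow\quad\sup_{\nu\in\mathbb C,\ |\nu-\nu_0|\le r_0}\operatorname{dist}_k\big(H_n(\cdot,\nu)\big)\le e^{-k^{a'}}.$$

The proof is given in Appendix C.

## Appendix A. Proof of Theorem 4.1

We use two classical inequalities, see [DL]. Jackson's inequality states that

$$\operatorname{dist}_k(g)\le(C/k)^m\|g^{(m)}\|_I\qquad(k\ge2m). \tag{6}$$

Bernstein's inequality states that, at a fixed interior point $\theta_0$ of $I$, any polynomial $P$ of degree at most $k$ satisfies

$$|P^{(m)}(\theta_0)|\le(Ck)^m\|P\|_I. \tag{7}$$

It suffices to treat one interval with rational endpoints. The points $\theta_0$ of Proposition 4.3 are dense in $(-2,2)$, so we can choose one in its interior. Let $n,\nu_0,\psi$ be as in that proposition, and let $K,r_0$ be as in Proposition 4.5. Shrink the interval to a neighborhood $I$ of $\theta_0$ on which $|\theta-\theta_0|\le r_0$.

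*Step 1. For any $a\in(2/3,1)$, we have $\operatorname{dist}_k(\psi)\ge e^{-k^a}$ for all large $k$.*

The upper bound in Proposition 4.3 and (6) give $\operatorname{dist}_i(\psi)\le C\exp(-ci^{2/3})$. Let $P_i$ be a best approximation of degree $i$, and write $\psi=P_k+\sum_{i\ge k}(P_{i+1}-P_i)$. By (7),

$$|\psi^{(m)}(\theta_0)|\le C(Ck)^m+2\sum_{i\ge k}(Ci)^m\operatorname{dist}_i(\psi).$$

Suppose that $\operatorname{dist}_k(\psi)<e^{-k^a}$ for arbitrarily large $k$. Fix $a'\in(2/3,a)$, and take $m=\lfloor k^{a'}\rfloor$ or $m=\lfloor k^{a'}\rfloor+1$.

The terms with $i\le k^2$ are at most $\exp(Ck^{a'}\log k-k^a)$. Those with $i>k^2$ are at most $\exp(C\sqrt i\log i-ci^{2/3})$. The sum therefore tends to zero, and $|\psi^{(m)}(\theta_0)|\le C^mm^{m/a'}$ for both values of $m$. Since $1/a'<3/2$, this contradicts Proposition 4.3.

*Step 2. For any $a\in(2/3,1)$, we have $\sup_K\operatorname{dist}_k(\ell_z)>e^{-k^a}$ for all large $k$.*

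Expand $H_n(\theta,\nu)=\sum_i\chi_i(\theta)(\nu-\nu_0)^i$, so that $\|\chi_i\|_I\le Cr_0^{-i}$. Fix $a'\in(2/3,a)$. If the claim fails at a large $k$, then Proposition 4.5 and Cauchy's formula give $\operatorname{dist}_k(\chi_i)\le r_0^{-i}e^{-k^{a'}}$.

Substitute $\nu-\nu_0=\frac12(\theta-\theta_0)$ and discard the terms with $i>k$. This yields

$$\operatorname{dist}_{2k}(\psi)\le2e^{-k^{a'}}+C2^{-k},$$

which contradicts Step 1 with an exponent in $(2/3,a')$.

*Step 3. Passage to almost every true model.*

We use an argument familiar from the theory of separately analytic functions, see [S]. Fix $z_0\in\mathscr T$, and a connected open set $\Omega'$, relatively compact in $\Omega$, that contains $z_0$ and $K$. We claim that there are a real cube $U$ centered at $z_0$ and $c>0$ such that

$$\sup_Kw\le c\int_Uw \tag{8}$$

for every plurisubharmonic $w\le0$ on $\Omega'$.

To see this, rescale a small polydisc centered at $z_0$ to the unit polydisc, and let $U=[-\frac12,\frac12]^{30}$. Seen from any point within $1/4$ of $\mathrm i/2$, the harmonic measure of the upper half-disc dominates a fixed multiple of Lebesgue measure on $[-\frac12,\frac12]$. Using this in each variable gives $w\le c\int_Uw$ on a fixed nonempty open set. The three-circles inequality, along finitely many chains of balls in $\Omega'$, carries this bound to $K$ with a smaller $c$. This proves (8).

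Let $M$ bound $\|\ell_z\|_I$ on $\Omega'$, and put $w_k=\log(\operatorname{dist}_k(\ell_z)/M)$. Step 2 and (8) give $\int_U|w_k|\le Ck^a$ for large $k$. For $\bar a>a$, a tail of the series $\sum_i2^{-i\bar a}|w_{2^i}|$ is therefore integrable on $U$. Since $|w_k|$ is nondecreasing in $k$, we obtain $|w_k|=o(k^{\bar a})$ almost everywhere on $U$.

Countably many cubes cover $\mathscr T$, and countably many exponents suffice. Hence, for almost every $z\in\mathscr T$ and every $a>2/3$,

$$\operatorname{dist}_k(\ell_z)\ge e^{-k^a}\qquad\text{for all large }k.$$

*Step 4. Derivatives.*

Given $s<3/2$, choose $a\in(2/3,1)$ with $1/a>s$. Applying (6) with $k=\lceil m^{1/a}\rceil$ gives, for all large $m$,

$$\|\ell^{(m)}\|_I\ge(k/C)^me^{-k^a}\ge c^mm^{m/a}\ge(m!)^s.\qquad∎$$

## Appendix B. Proof of Proposition 4.3

Let $\gamma=\pi j/(n+1)$ and $x=\theta-\theta_0$. Let $v$ be the unit vector with entries $v_k=\sqrt{2/(n+1)}\,\sin k\gamma$. Then $A_n(\theta)v=xv$, and $A_n(\theta_0)$ is invertible on $v^\perp$. The matrices $A_{n\pm1}(\theta_0)$ are invertible, because $j/(n+1)$ cannot be written with denominator $n$ or $n+2$.

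We have

$$\sin k\gamma+\sin(k+1)\gamma=2\cos\tfrac\gamma2\,\sin\tfrac{(2k+1)\gamma}2,\qquad v_{k-1}+v_k+v_{k+1}=(1+2\cos\gamma)v_k.$$

Since $n+1\ge5$ is prime and $j$ is odd, it follows that

$$\text{no sum of one, two or three consecutive entries of }v\text{ vanishes.} \tag{9}$$

Also $\sum_{k=1}^n\sin k\gamma=\cot(\gamma/2)$, so $\sigma=\frac12\mathbf 1\cdot v$ is positive. We choose $\nu_0=\theta_0+1/(2\sigma)$. With $\nu=\nu_0+x/2$, formula (5) gives

$$v\cdot u=\xi+x(1+W_0), \tag{10}$$

where $\xi=v\cdot u^\circ-\sigma\theta_0^2$, and $W_0=v\cdot W$ is standard Gaussian.

The upper bound follows as in Section 2. For each of the three window lengths, $\log Z(u)$ is holomorphic in $\theta$ on discs of radius $c/(1+|W|)$ and varies there by at most 1. Apply Cauchy's estimate and $\mathbf E(1+|W|)^k\le C^k\sqrt{k!}$.

For the lower bound, recall that the expectation of a function of at most exponential growth is analytic in the mean and covariance of a nondegenerate Gaussian law. Thus the terms $F_{n\pm1}$ in $\psi$ are analytic at $\theta_0$. Since no $v_k$ vanishes, any $n-1$ rows of $A_n(\theta_0)$ are independent. So any function of $u\in\mathbb R^n$ that has at most exponential growth and omits one coordinate also has an analytic expectation at $\theta_0$. Call a finite sum of such functions *negligible*.

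*Step 1. An integral representation.*

The recursion $Z_k=Z_{k-1}+e^{u_k}Z_{k-3}$, with $Z_k=1$ for $k\le0$, gives

$$\log Z_n=\sum_{k=1}^n\log(1+R_k),\qquad R_k=\frac{e^{u_k}}{(1+R_{k-1})(1+R_{k-2})},$$

where $R_k=0$ for $k\le0$. All terms but the last are negligible. For $R>0$ and $\operatorname{Re}s>0$, the Mellin–Barnes formulas on the line $\operatorname{Re}z=\frac12$ read

$$\log(1+R)=-\frac1{2\pi\mathrm i}\int\Gamma(-z)\Gamma(z)R^z\,dz,$$

$$(1+R)^{-s}=1+\frac1{2\pi\mathrm i}\int\frac{\Gamma(-z)\Gamma(s+z)}{\Gamma(s)}R^z\,dz.$$

Apply the first to $R_n$, with variable $z_n$. Then apply the second to $R_{n-1},\dots,R_1$ in turn, inserting the recursion each time. At stage $k$ the exponent is $s=z_{k+1}+z_{k+2}$, where an absent variable counts as zero. If both are absent, there is nothing to expand.

By Stirling's formula, the second kernel is bounded by a polynomial in $|\operatorname{Im}z|$ and $|\operatorname{Im}s|$ times $\exp(-\pi(|\operatorname{Im}z|-|\operatorname{Im}s|)^+)$. The first kernel decays exponentially. Integrating in the order $z_1,z_2,\dots$ shows that all the multiple integrals converge absolutely.

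Choosing the term 1 at stage $k$ produces a function that omits $u_k$. Hence, up to a negligible function, $\log Z_n(u)$ equals

$$-\frac1{(2\pi\mathrm i)^n}\int_{\operatorname{Re}z=\frac12\mathbf 1}\Xi(z)e^{z\cdot u}\,dz, \tag{11}$$

where

$$\Xi(z)=\frac{\prod_{k=1}^n\Gamma(-z_k)\ \prod_{k=1}^{n-2}\Gamma(z_k+z_{k+1}+z_{k+2})}{\prod_{k=2}^{n-2}\Gamma(z_k+z_{k+1})}.$$

The product form reflects the known hypergeometric structure of independence polynomials of chordal graphs [RV].

Write $\Xi(z)=\prod_l\Gamma(l(z))^{\epsilon_l}$, with linear forms $l$ and signs $\epsilon_l=\pm1$. By (9), every $l(v)$ is nonzero. Moreover

$$\sum_l\epsilon_l\,l=0,\qquad\sum_l\epsilon_l|l(v)|=2|v_n|+\sum_{k<n}\big(|v_k|+|v_k+s_k|-|s_k|\big)>0, \tag{12}$$

where $s_k=v_{k+1}+v_{k+2}$ and $v_{n+1}=0$.

*Step 2. The Taylor series.*

On the contour, write $z=\tau v+\zeta$ with $\tau=\sigma+\mathrm i\lambda$ and $\zeta=\frac12\mathbf 1-\sigma v+\mathrm iw$, where $\lambda\in\mathbb R$ and $w\in v^\perp$. Stirling's formula and (12) give

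$$|\Xi(\tau v+\zeta)|\le Ce^{C|w|-c|\lambda|}. \tag{13}$$

The variables $v\cdot u$ and $\zeta\cdot u$ are independent. The function

$$\chi(w,\theta)=\mathbf Ee^{\zeta\cdot u}=\exp\big(\zeta\cdot\mathbf Eu+\tfrac12A_n(\theta)\zeta\cdot A_n(\theta)\zeta\big)$$

is holomorphic on a fixed disc around $\theta_0$, where it is bounded by $Ce^{-c|w|^2}$.

Put $\iota_k=\mathbf E(1+W_0)^k$. By (10) and (13), we may take the expectation of (11) and differentiate under the integral. Its Taylor series at $\theta_0$ is the formal series

$$-(2\pi)^{-n}\sum_{k\ge0}\iota_kG_k(\theta_0+x)\,x^k, \tag{14}$$

where

$$G_k(\theta)=\int_{v^\perp}S_k(w)\chi(w,\theta)\,dw,\qquad S_k(w)=\frac1{k!}\int_{\mathbb R}\tau^k\,\Xi(\tau v+\zeta)e^{\xi\tau}\,d\lambda.$$

*Step 3. Asymptotics of $G_k$.*

Define

$$L(z)=\sum_l\epsilon_l\,l(z)\big(\log|l(v)|-\mathrm i\pi1_{[l(v)<0]}\big),\qquad\kappa=-\xi-L(v),\qquad\alpha=-\frac{n+1}2.$$

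By (12), $\operatorname{Im}\kappa=-\frac\pi2\sum_l\epsilon_l|l(v)|<0$.

Let $\arg\tau$ stay in a compact subset of $(0,\pi)$, and suppose that $1+|\zeta|\le c|\tau|$. In this region $\Xi(\tau v+\zeta)$ has no poles, and Stirling's formula gives

$$\Xi(\tau v+\zeta)e^{\xi\tau}=C_0\,\tau^\alpha\exp\Big(-\kappa\tau+L(\zeta)+O\Big(\frac{1+|\zeta|^2}{|\tau|}\Big)\Big),\qquad C_0\ne0. \tag{15}$$

The terms $l(\tau v+\zeta)\log\tau$ have cancelled by the first identity in (12).

By (13), the region $|w|>k^{2/3}$ contributes at most $C^k\exp(-ck^{4/3})$ to $G_k$. Let $|w|\le k^{2/3}$, and consider the half $\lambda>0$ of the integral defining $S_k$. Keep the contour up to $|\tau|=k^{3/4}$. Replace the rest by an arc of that circle, followed by the ray on which $\kappa\tau>0$. This ray lies in the upper half-plane, and $\operatorname{Re}(\kappa\tau)\ge c|\tau|$ in the region swept out, so (15) justifies the deformation.

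The initial segment and the arc contribute $O(k^{-k/5}e^{C|w|})$. By (15) and Euler's integral, the ray contributes at most $Ce^{C|w|}k^\alpha|\kappa|^{-k}$ in modulus. For fixed $w$, its contribution is

$$-\mathrm iC_0\,k^\alpha\kappa^{-k-\alpha-1}\big(e^{L(\zeta)}+o(1)\big).$$

The half $\lambda<0$ at $w$ is the conjugate of the half $\lambda>0$ at $-w$. Dominated convergence now yields

$$|G_k(\theta)|\le C(1+k)^\alpha|\kappa|^{-k},\qquad G_k(\theta_0)=k^\alpha\big(\operatorname{Re}(C_1\kappa^{-k})+o(|\kappa|^{-k})\big), \tag{16}$$

the first bound holding on the whole disc. The constant $C_1$ is a nonzero multiple of $\int e^{L(\zeta)}\chi(w,\theta_0)\,dw$. This is the integral of the exponential of a complex affine function against a nondegenerate Gaussian density, so $C_1\ne0$.

*Step 4. Conclusion.*

Integration by parts gives $\iota_k=\iota_{k-1}+(k-1)\iota_{k-2}$. By induction,

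$$\sqrt k\le\iota_k/\iota_{k-1}\le1+\sqrt k.$$

Hence $\iota_k\ge\sqrt{k!}$, and $\iota_i/\iota_k\le(e/k)^{(k-i)/2}$ for $i<k$.

By (16) and Cauchy's estimate, the terms of index $i<k$ in (14) contribute to the coefficient of $x^k$ at most

$$\sum_{i<k}C^{k-i}\iota_i(1+i)^\alpha|\kappa|^{-i}=O(k^{-1/2})\,\iota_kk^\alpha|\kappa|^{-k}.$$

That coefficient is therefore

$$-(2\pi)^{-n}\iota_kk^\alpha\big(\operatorname{Re}(C_1\kappa^{-k})+o(|\kappa|^{-k})\big).$$

Since $\kappa$ is not real, $|\operatorname{Re}(C_1\kappa^{-k})|\ge c|\kappa|^{-k}$ for at least one of any two consecutive $k$. For such $k$, when large, the coefficient has modulus at least $c^k\sqrt{k!}$. The analytic terms that we discarded have coefficients $O(C^k)$. Multiplying by $k!$ completes the proof. ∎

## Appendix C. Proof of Proposition 4.5

All norms in this appendix are those of $C([-2,2])$.

*Step 1. True models with rare excursions.*

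Consider the true means

$$h_\bullet^0=h_\bullet^4=(0,0),\qquad h^1_\bullet=h_\bullet^3=(0,\mu),\qquad h^2_\bullet=(\nu,-\mu),$$

and the true transition probabilities

$$q_\bullet^{0,1}=t_1=1-q_\bullet^{0,0},\qquad q_\bullet^{2,2}=t_2=1-q_\bullet^{2,3},\qquad q_\bullet^{1,2}=q_\bullet^{3,0}=q_\bullet^{4,0}=1.$$

The point $(t_1,t_2,\mu,\nu)=(0,0,0,\nu_0)$ gives an element of $\mathscr T$. Choose $r_0<1$ so that the closed polydisc of radius $r_0$ around this point is mapped into $\Omega$, and let $K$ be its image.

An excursion from state 0 that starts at time 0 and spends $n$ steps in state 2 produces the means

$$m_0=m_{n+1}=(0,\mu),\qquad m_1=\dots=m_n=(\nu,-\mu).$$

Set $m_k=0$ at all other times, and let $Y_k=m_k+V_k$. By Lemma 2.1, the filter $p_k$ started in the infinite past is well defined. Let $\ell^\circ$ be the limiting log-likelihood when all means are zero. For real $\mu,\nu$, define

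$$D_n(\mu,\nu)=\sum_{k\ge0}\big(\mathbf E\log[b_\theta^*(Y_k)p_k]-\ell^\circ\big). \tag{17}$$

By Lemma 2.1, the terms with $k>n+1$ have norm $O(\rho^{k-n})$.

Under the stationary true chain, an excursion of this length starts at a given time with probability $t_1(1-t_2)t_2^{n-1}(1+O(t_1))$. A fixed window meets two excursions with probability $O(t_1^2)$. Differentiating (3) term by term, as the proof of Proposition 4.4 permits, we obtain for $0\le t_2\le r_0$

$$\partial_{t_1}\ell\,\big|_{t_1=0}=(1-t_2)\sum_{n\ge1}t_2^{n-1}D_n(\mu,\nu). \tag{18}$$

The rearrangement is legitimate: the term $d_i$ is affected by at most $i+n+2$ positions of the excursion, and $\sum_{i,n}(i+n+2)\rho^it_2^{n-1}<\infty$.

Now fix $n\ge4$, and put $J=D_{n+1}-2D_n+D_{n-1}$.

*Step 2. Reduction to a finite window.*

Truncate (17) at $k=n+1+M$, where $M\ge r$. The result is $\mathbf E\log\mathcal L-(n+2+M)\ell^\circ$, with

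$$\mathcal L=\sum_{x_0,\dots,x_{n+1}}p_0^{x_0}\,\prod_{k=0}^nq^{x_k,x_{k+1}}\prod_{k=0}^{n+1}b_\theta^{x_k}(Y_k)\ \beta^{x_{n+1}}.$$

Here $\beta^i$ is the assumed likelihood of $Y_{n+2},\dots,Y_{n+1+M}$ given state $i$ at time $n+1$. The vectors $p_0$ and $\beta$ are independent of $Y_0,\dots,Y_{n+1}$, and their laws do not depend on $n,\mu,\nu$.

All entries of $Q^r$ are at least $\varepsilon^r$. Therefore, uniformly in $M$, $i$ and $\theta$,

$$\frac{p_0^i}{p_0^4}\le\varepsilon^{-r}\prod_{k=-r}^{-1}\delta(V_k),\qquad\frac{\beta^i}{\beta^4}\le\varepsilon^{-r}\prod_{k=n+2}^{n+1+r}\delta(V_k). \tag{19}$$

Second differences remove all terms that are affine in $n$. So $J=\lim_MJ_M$, where $J_M$ is the second difference in $n$ of $\mathbf E\log(\mathcal L/(p_0^4\beta^4))$.

Conditionally on $(Y_0,\dots,Y_{n+1})=y$, this expectation has norm at most $C(1+|y|^2)$. The upper bound follows from (19), and the lower bound from the path $4,0,\dots,0,4$. Integrating against the Gaussian density shows that $J_M$ is entire in $(\mu,\nu)$, with bounds independent of $M$. By Vitali's theorem, $J$ is entire too, and

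$$\|J(\mu,\nu)\|\le Ce^{C|\mu|^2}\qquad(\mu\in\mathbb C,\ |\nu-\nu_0|\le r_0). \tag{20}$$

*Step 3. Extrapolation to $\mu=\infty$.*

Let $\mu\ge0$, and first let $\nu$ be real. Divide $\mathcal L$ by the weight of the path $4,0,\dots,0,4$. The expected logarithm of this weight is affine in $n$.

In the quotient, a path receives one factor $e^{-\mu}$ for each endpoint at which it is not in state 4. It receives one more for each visit to state 4 at times $1,\dots,n$. It has no other dependence on $\mu$. The quotient is thus $\Pi(e^{-\mu})$, where $\Pi$ is a polynomial with nonnegative random coefficients, and $J_M$ is the second difference of $\mathbf E\log\Pi(e^{-\mu})$.

By (5) and (19),

$$\Pi(0)=Z_n(u)\ge1,\qquad\Pi(1)\le e^T,\qquad T=C\Big(1+\sum_{k=-r}^{n+1+r}|V_k|\Big).$$

Letting $\mu\to\infty$ would recover $H_n$ with an error of order $e^{-\mu}$, which is too large for our purpose. We reduce the error by Richardson extrapolation. For an integer $m\ge2$, define weights $\omega_0,\dots,\omega_m$ by

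$$\sum_{l=0}^m\omega_l\eta^l=\prod_{i=1}^m\frac{\eta-e^{-i}}{1-e^{-i}}.$$

Then $\sum_l\omega_l=1$, $\sum_l|\omega_l|\le C$, and $\sum_l\omega_le^{-i(m+l)}=0$ for $1\le i\le m$. Put

$$\mathcal R=\sum_{l=0}^m\omega_l\log\Pi(e^{-m-l})-\log\Pi(0).$$

The function $\log(\Pi(\eta)/\Pi(0))$ is holomorphic and bounded by 1 for $|\eta|\le\frac12e^{-T}$. The weights annihilate its Taylor terms of degree at most $m$. On the event $\{T\le m/2\}$, this gives

$$\|\mathcal R\|\le C\sum_{i>m}(2e^{-m/2})^i\le Ce^{-cm^2}.$$

In all cases $\|\mathcal R\|\le CT$, and $T$ has Gaussian tails. Hence $\mathbf E\|\mathcal R\|^2\le Ce^{-cm^2}$, uniformly in $M$.

An expectation at a complex $\nu$ equals the expectation at $\nu_0$ with the additional factor

$$\exp\big((\nu-\nu_0)\mathbf 1\cdot W-\tfrac n2(\nu-\nu_0)^2\big),$$

where $W$ collects the first coordinates of $V_1,\dots,V_n$. This factor is bounded in $L_2$ for $|\nu-\nu_0|\le r_0$. Apply the Cauchy–Schwarz inequality, take second differences, and let $M\to\infty$. We obtain

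$$\Big\|H_n(\cdot,\nu)-\sum_{l=0}^m\omega_lJ(m+l,\nu)\Big\|\le Ce^{-cm^2}\qquad(|\nu-\nu_0|\le r_0). \tag{21}$$

*Step 4. Conclusion.*

Suppose that $\sup_K\operatorname{dist}_k(\ell_z)\le e^{-k^a}$. By (18), $J(\mu,\nu)$ is a fixed linear combination of three Taylor coefficients of $\ell/(1-t_2)$ in $(t_1,t_2)$. This holds for real $(\mu,\nu)$ in the polydisc, and hence for complex ones. Cauchy's formula gives

$$\operatorname{dist}_k(J(\mu,\nu))\le Ce^{-k^a}\qquad(|\mu|\le r_0,\ |\nu-\nu_0|\le r_0).$$

Choose $a'<a_1<a_2<a$, and let $m=\lfloor k^{a_1/2}\rfloor$. Apply the three-circles inequality in $\mu$ with radii $r_0<2m<k^{a_2/2}$, using (20) on the outer circle. The weight of the inner circle tends to $1-a_1/a_2>0$. Thus, for large $k$,

$$\operatorname{dist}_k(J(\mu,\nu))\le C\exp(-ck^a+Ck^{a_2})\qquad(|\mu|\le2m).$$

Combining this with (21) gives

$$\operatorname{dist}_k(H_n(\cdot,\nu))\le C\exp(-ck^{a_1})\le e^{-k^{a'}}$$

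for large $k$, uniformly for $|\nu-\nu_0|\le r_0$. ∎
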